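\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{On the persistent loss in approximating\\ vector-valued functions by samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $f$ take values in a Hilbert space. Replacing an optimal $k$-dimensional subspace by the span of $k$ well chosen samples of $f$ increases the approximation error by a factor of at most $\sqrt{k+1}$ in $L^2$ (Kressner, Ni and Uschmajew) and at most $k+1$ in supremum norm (Binev et al.). We ask how large this loss can be for one function at all $k$ simultaneously. For the supremum norm the answer is of order $\sqrt k$. We construct a compact subset of $\ell^2$ that loses at least $\frac14\sqrt{k+1}$ at every $k$, and we show that in $L^p$, $2\le p\le\infty$, the geometric mean of the first $n$ losses never exceeds $\sqrt n$. For functions with values in an arbitrary Banach space this bound becomes $O(\sqrt{n\log n})$, and an example for $p=\infty$ shows that a power of the logarithm is needed. For $p=2$ and a complex Hilbert space, we construct a function that loses at least $c\,k^{0.27}$ at every $k$.
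\end{abstract}

\section{Introduction}

Consider a function $f\in L^p(\Omega;X)$, where $\Omega$ carries a finite nonzero measure $\mu$, $X$ is a real or complex Banach space, and $1\le p\le\infty$. A subspace $\mathcal U\subseteq X$ approximates $f$ with the error $E_p(\mathcal U)=\|\dist(f(\cdot),\mathcal U)\|_{L^p(\Omega)}$. We compare the average Kolmogorov width
\[
d_k^{(p)}(f)=\inf\{E_p(\mathcal U)\colon \dim\mathcal U\le k\}
\]
with its counterpart for subspaces spanned by samples, as used in reduced basis methods:
\[
\bar d_k^{(p)}(f)=\inf\big\{E_p(\Span\{f(y_1),\dots,f(y_k)\})\colon y_1,\dots,y_k\in\Omega\big\}.
\]
When $d_k^{(p)}(f)>0$, we call $q_k^{(p)}(f)=\bar d_k^{(p)}(f)/d_k^{(p)}(f)\ge1$ the \emph{loss} at $k$.

For a Hilbert space $X$, Kressner, Ni and Uschmajew~\cite{KNU} proved by volume sampling that $q_k^{(2)}(f)\le\sqrt{k+1}$. This complements the bound $q_k^{(\infty)}(f)\le k+1$ for compact sets, due to Binev et al.~\cite[Theorem~4.1]{Binev} in Hilbert spaces and to Wojtaszczyk~\cite[Theorem~3.1]{Woj} in Banach spaces. Neither order can be improved if $f$ may be chosen after $k$. In the infinite-dimensional setting of~\cite{KNU}, however, one function is given and $k$ grows, and a large loss at a few exceptional $k$ says little about this process. We therefore ask how large a loss can persist at all $k$.

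\paragraph*{Main results}
For the supremum norm in Hilbert space, the answer is of order $\sqrt k$. The lower bound comes from an explicit example. In it, and in all other examples below, $\Omega$ is at most countable and each of its points has positive mass.

\begin{theorem}\label{thm:example}
There is a function $f$ from $\N$ into the real space $\ell^2$, with $f(y)\to0$ as $y\to\infty$, such that
\[
0<d_k^{(\infty)}(f)\le2\cdot4^{-k}\qquad\text{and}\qquad q_k^{(\infty)}(f)\ge\tfrac14\sqrt{k+1}\qquad\text{for all }k\ge0.
\]
\end{theorem}

The matching upper bound concerns the geometric mean
\[
Q_n^{(p)}(f)=\big(q_0^{(p)}(f)\cdots q_{n-1}^{(p)}(f)\big)^{1/n}.
\]
In this averaged sense the square root from~\cite{KNU} extends to all $p\ge2$ and, up to a logarithm, to all Banach spaces.

\begin{theorem}\label{thm:upper}
Let $2\le p\le\infty$, $f\in L^p(\Omega;X)$, and $d_{n-1}^{(p)}(f)>0$. Then
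\[
Q_n^{(p)}(f)\le
\begin{cases}
\sqrt n&\text{if $X$ is a Hilbert space},\\
4\sqrt{n(3+\log n)}&\text{if $X$ is any Banach space}.
\end{cases}
\]
\end{theorem}

If all widths are positive and $X$ is a Hilbert space, Stirling's formula gives
\[
\liminf_{k\to\infty}\,q_k^{(p)}(f)/\sqrt k\le\sqrt{\e},\qquad 2\le p\le\infty.
\]
So the order in Theorem~\ref{thm:example} is optimal, and no function attains the linear loss from~\cite{Binev} at all $k$. The next result shows that, for $p=\infty$, the first constant in Theorem~\ref{thm:upper} is exact and the two cases have different orders.

\begin{theorem}\label{thm:sharp}
\begin{itemize}
\item[\upshape(i)] If $n$ is a power of two, the supremum of $Q_n^{(\infty)}(f)$ over Hilbert-valued $f$ equals $\sqrt n$.
\item[\upshape(ii)] Let $\vartheta<1/4$. For infinitely many $n$ there is a function $f$ with values in an $n$-dimensional real normed space such that $Q_n^{(\infty)}(f)\ge\sqrt n\,(\log n)^{\vartheta}$.
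\end{itemize}
\end{theorem}

Finally, a ternary version of the first example gives a lower bound for $p=2$. It needs complex scalars, and spans and dimensions are then taken over $\C$.

\begin{theorem}\label{thm:complex}
Let $\nu=\log6/(6\log3)=0.2718\ldots$ There are $c>0$ and $f\in L^2(\N;\ell^2(\C))$, with all widths positive, such that $q_k^{(2)}(f)\ge c\,k^{\nu}$ for all $k\ge1$.
\end{theorem}

We do not determine the best exponent for finite $p$ in Hilbert spaces. Nor do we determine the exact power of the logarithm for $p=\infty$ in Banach spaces, which lies between $1/4$ and $1/2$.

\paragraph*{Finite-dimensional setting}
For finite $\Omega$, Euclidean $X$ and $p=2$, the problem is column subset selection. The factor $\sqrt{k+1}$ and its optimality for each fixed $k$ are due to Deshpande et al.~\cite{DRVW}. The earlier work closest to our question is~\cite[Theorem~3]{DKM}. Given $k_1<\dots<k_t$, it provides one matrix whose loss at $k_i$ is almost $\sqrt{k_i-k_{i-1}}$. Large losses are thus obtained only at widely separated $k$.

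\paragraph*{Greedy selection and oversampling}
For compact sets one has $\bar d_{2k}^{(\infty)}\le Cd_k^{(\infty)}$ in Hilbert spaces~\cite{NU} and $\bar d_{2k}^{(\infty)}\le C\sqrt k\,d_k^{(\infty)}$ in Banach spaces~\cite{NPU}. These bounds control the loss when the widths decay algebraically, but not when they decay exponentially. For algebraic decay, the greedy algorithm loses at most $O(\sqrt{k\log k})$ in the rate in any Banach space~\cite{Nguyen}. Theorem~\ref{thm:upper} compares the two widths at the same indices and needs no decay assumption.

The idea of reading a product of greedy errors as a triangular determinant is taken from DeVore, Petrova and Wojtaszczyk~\cite{DPW}. Li and Siegel~\cite{LS} bound this product by entropy numbers, with a factor of order $\sqrt n$ per term in Hilbert spaces and $n$ in Banach spaces. The Hilbert space case of Theorem~\ref{thm:upper} is a short variation on these arguments. The Banach space case needs a new inequality, Lemma~\ref{lem:volume}.

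In Banach spaces, a persistent loss of order $\sqrt k$ already follows from~\cite[Section~5]{DPW}. Let $u_j$ denote the coordinate vectors. It is shown there, up to a dyadic rounding of the weights, that $f(j)=u_j/j\in\ell^\infty$ has $d_k^{(\infty)}(f)=O(k^{-3/2})$. Take $\mu(\{j\})=j^{-2}$. Spending half of the dimensions on $u_1,u_2,\dots$ gives $d_k^{(p)}(f)=O(k^{-3/2-1/p})$. Any $k$ samples miss $k$ of the first $2k$ points, so $\bar d_k^{(p)}(f)\ge ck^{-1-1/p}$. Hence the power of $n$ in the second case of Theorem~\ref{thm:upper} is optimal for every $p\ge2$. By the bound from~\cite{NU}, a set with such slowly decaying widths cannot serve for Theorem~\ref{thm:example}.

\paragraph*{Conventions}
The number $\bar d_k^{(p)}(f)$ refers to a fixed representative of $f$, and Theorem~\ref{thm:upper} holds for each representative. For a finite set $K$ in a normed space, $d_i(K)$ is the usual Kolmogorov width. All lower bounds use the following fact: if $0\ne\lambda\in X^*$ and $\lambda\circ f$ vanishes at $y_1,\dots,y_k$, then
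\begin{equation}\label{eq:dual}
E_p(\Span\{f(y_1),\dots,f(y_k)\})\ge\|\lambda\circ f\|_{L^p(\Omega)}/\|\lambda\|.
\end{equation}

\section{Reduced functions}

Let $v_0,v_1,\dots$ be linearly independent scalar functions on a set, and put $V_k=\Span\{v_0,\dots,v_k\}$ and $V_{-1}=\{0\}$. We call $w$ \emph{reduced of degree $k$} if $w\in v_k+V_{k-1}$ and no nonzero element of $V_{k-1}$ is supported in $\supp w$.

For any $k$ points, some reduced function of degree at most $k$ vanishes at all of them. Indeed, take the least $l$ for which a nonzero element of $V_l$ vanishes at these points, and normalize that element. We have $l\le k$ because $\dim V_k=k+1$. In view of~\eqref{eq:dual}, we look for systems in which all reduced functions are large.

Let $\delta_y$ be the indicator function of the integer $y$, and define linear maps $S_0,S_1$ on finitely supported functions by $S_r\delta_y=\delta_{2y+r}$. The Walsh system $h_0,\dots,h_{M-1}$ on $\{0,\dots,M-1\}$, with $M=2^m$, consists of $h_0=\delta_0$ if $m=0$. For $m\ge1$ it arises from the system $(h_i')$ of length $M/2$ by
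\begin{equation}\label{eq:walsh}
h_{2i}=S_1h_i'+S_0h_i',\qquad h_{2i+1}=S_1h_i'-S_0h_i'.
\end{equation}
These functions are orthogonal and take the values $\pm1$. We write $H_k$ and $H_k'$ for the corresponding spans, and $s(k)$ for the sum of the binary digits of $k$.

\begin{lemma}\label{lem:walsh}
In the Walsh system, every reduced function $w$ of degree $k$ satisfies $\|w\|_\infty\ge2^{s(k)}$.
\end{lemma}

\begin{proof}
We use induction on $m$, the case $m=0$ being trivial. Let $k\in\{2i,2i+1\}$ and write $w=S_0w_0+S_1w_1$ with $w_r\in\alpha_rh_i'+H_{i-1}'$. Since $S_rH'_{i-1}\subseteq H_{2i-1}\subseteq H_{k-1}$, no nonzero element of $H'_{i-1}$ is supported in $\supp w_r$. Hence $w_r=0$ if $\alpha_r=0$, and otherwise $w_r/\alpha_r$ is reduced of degree $i$.

If $k=2i$, then $\alpha_0=\alpha_1=1$. If $k=2i+1$, then $\alpha_1-\alpha_0=2$. In this case one $\alpha_r$ vanishes, because otherwise $S_0w_0/\alpha_0+S_1w_1/\alpha_1$ would be an element of $H_{2i}$ with the same support as $w$. The other one then has modulus $2$. The claim follows from $s(2i)=s(i)$ and $s(2i+1)=s(i)+1$.
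\end{proof}

The numbers $2^{s(k)}$ are the row weights familiar from Reed--Muller and polar codes~\cite{Arikan}. Their geometric mean over $k<M$ is $\sqrt M$, but they fall back to $2$ at every power of two. We remove these dips by shifting one of the two copies in~\eqref{eq:walsh} by one position. A similar staggering is used for universal polar codes~\cite{SW}. On $\N=\{1,2,\dots\}$, define $v_0=\delta_1$, $v_1=S_1v_0$, and
\begin{equation}\label{eq:shifted}
v_{2i}=S_1v_i+S_0v_{i-1},\qquad v_{2i+1}=S_1v_i-S_0v_{i-1},\qquad i\ge1.
\end{equation}
These functions have finite support and values in $\{0,\pm1\}$. Moreover,
\begin{equation}\label{eq:split}
V_{2i+1}=\Span\{v_0\}\oplus S_0V_{i-1}\oplus S_1V_i,\qquad i\ge0,
\end{equation}
where the summands have disjoint supports. Counting dimensions in~\eqref{eq:split} shows by induction that the $v_j$ are linearly independent.

\begin{lemma}\label{lem:shifted}
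In the system~\eqref{eq:shifted}, every reduced function $w=\sum_{j\le k}c_jv_j$ of degree $k$ satisfies
\[
\|w\|_\infty\ge\sqrt{(k+2)/8}\qquad\text{and}\qquad|c_j|\le2^{k-j}\quad\text{for }j\le k.
\]
\end{lemma}

\begin{proof}
Put $A_0=A_1=1$ and, for $i\ge1$,
\[
A_{2i}=\max\{A_{i-1},A_i\},\qquad A_{2i+1}=2\min\{A_{i-1},A_i\}.
\]
We prove $\|w\|_\infty\ge A_k$ and the bound on the coefficients by induction on $k$. For $k\ge1$ we have $c_0=w(1)=0$, since otherwise $v_0$ would be supported in $\supp w$. In particular $w=v_k$ if $k\le1$.

Let $k\in\{2i,2i+1\}$ with $i\ge1$, and set $c_{k+1}=0$. Then $w=S_0w_0+S_1w_1$, where
\[
w_0=\sum_{j=1}^i(c_{2j}-c_{2j+1})v_{j-1},\qquad w_1=c_1v_0+\sum_{j=1}^i(c_{2j}+c_{2j+1})v_j.
\]
Let $\alpha_0,\alpha_1$ be the coefficients for $j=i$ in these sums. By~\eqref{eq:split}, $V_{k-1}$ contains $S_0V_{i-2}$ and $S_1V_{i-1}$, so the argument for Lemma~\ref{lem:walsh} applies. It shows that $w_r=0$ if $\alpha_r=0$, and that otherwise $w_r/\alpha_r$ is reduced of degree $i-1+r$. It also shows that $(|\alpha_0|,|\alpha_1|)$ equals $(1,1)$ if $k=2i$, and $(2,0)$ or $(0,2)$ if $k=2i+1$. This gives $\|w\|_\infty\ge A_k$. The induction hypothesis further gives
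\[
|c_1|\le2^i|\alpha_1|\le2^{k-1},\qquad |c_{2j}|,|c_{2j+1}|\le\tfrac12(|\alpha_0|+|\alpha_1|)\,2^{i-j}=2^{i-j}\quad(1\le j\le i).
\]
Since $i-j\le k-(2j+1)$ for $j<i$, the induction is complete.

It remains to estimate $A_k$. Suppose that $A_k\ge a$ for all $k\ge m$. Then, for $k\ge2m+2$, we have $A_k\ge a$ if $k$ is even and $A_k\ge2a$ if $k$ is odd. One of any two consecutive indices is odd, so a second use of the recursion gives $A_k\ge2a$ for all $k\ge4m+6$. Starting from $a=1$ and $m=0$, we obtain $A_k\ge2^r$ whenever $k+2\ge2\cdot4^r$. The largest such $r$ satisfies $4^r\ge(k+2)/8$.
\end{proof}

\section{Volume and widths}

The next lemma bounds the volume of $n$ vectors by the product of their Kolmogorov widths. The constant depends only logarithmically on the defect in Hadamard's inequality.

\begin{lemma}\label{lem:volume}
Let $B=[b_1,\dots,b_n]$ be an invertible real or complex $n\times n$ matrix, and let $L\ge0$ satisfy $\prod_j\|b_j\|_2\le\e^{nL}|\det B|$. Suppose that, for each $k=0,\dots,n-1$, all columns lie within Euclidean distance $\beta_k$ of a subspace $W_k$ of dimension at most $k$. Then
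\[
|\det B|\le\big(\e\sqrt{4L+6}\big)^n\beta_0\cdots\beta_{n-1}.
\]
\end{lemma}

\begin{proof}
All $\beta_k$ are positive because $B$ is invertible. Put
\[
\varepsilon=\frac1{2L+3},\qquad\Delta=\log|\det B|,\qquad r_j=\log\|b_j\|_2,\qquad t_k=\log\big(\beta_k\sqrt{2/\varepsilon}\big),
\]
and fix $\tau_0$ below all $r_j$ and $t_k$. For $\tau\in\R$ define
\[
\omega_j(\tau)=\e^{-2\tau-2\varepsilon|\tau-r_j|},\qquad C(\tau)=\sum_{j=1}^n\omega_j(\tau)b_jb_j^*,\qquad \ell_j(\tau)=\omega_j(\tau)\,b_j^*(I+C(\tau))^{-1}b_j.
\]
We estimate the integral of the effective dimension $N=\sum_j\ell_j=\tr C(I+C)^{-1}$ from both sides.

The function $G=\frac12\log\det(I+C)$ is continuous, piecewise smooth, and tends to zero as $\tau\to\infty$. Away from the points $r_j$,
\[
-G'(\tau)=\sum_j\big(1+\varepsilon\sign(\tau-r_j)\big)\ell_j(\tau)=(1-\varepsilon)N(\tau)+2\varepsilon\sum_{j\colon r_j<\tau}\ell_j(\tau).
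\]
Since $\ell_j(\tau)\le\omega_j(\tau)\|b_j\|_2^2\le\e^{-2(\tau-r_j)}$, integration yields
\[
G(\tau_0)\le(1-\varepsilon)\int_{\tau_0}^\infty N\,\mathrm d\tau+\varepsilon n.
\]
On the other hand, $\sum_jr_j\le\Delta+nL$ implies
\[
G(\tau_0)\ge\tfrac12\log\det C(\tau_0)=\Delta-n\tau_0-\varepsilon\sum_j(r_j-\tau_0)\ge(1-\varepsilon)(\Delta-n\tau_0)-\varepsilon nL.
\]
As $\varepsilon(L+1)/(1-\varepsilon)=1/2$, the last two estimates combine to
\begin{equation}\label{eq:Nlower}
\Delta-n\tau_0\le\int_{\tau_0}^\infty N\,\mathrm d\tau+\frac n2.
\end{equation}

Each eigenvalue $x$ of $C$ contributes $x/(1+x)\le\min\{1,x\}$ to $N$. The eigenvalues after the $k$ largest add up to at most $\sum_j\omega_j\dist(b_j,W_k)^2$. Therefore $N\le n$, and $N\le k+\beta_k^2\sum_j\omega_j$ for $k<n$. We use the second bound with the least $k$ such that $t_k\le\tau$, and the first if there is no such $k$. In either case,
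\[
N(\tau)\le\#\{k\colon t_k>\tau\}+\frac\varepsilon2\sum_j\e^{-2\varepsilon|\tau-r_j|}.
\]
Hence $\int_{\tau_0}^\infty N\,\mathrm d\tau\le\sum_kt_k-n\tau_0+n/2$. With~\eqref{eq:Nlower} this gives $\Delta\le\sum_kt_k+n$, which is the claim.
\end{proof}

\section{Proofs of Theorems~\ref{thm:example} and~\ref{thm:upper}}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
With the system~\eqref{eq:shifted} and an orthonormal basis $u_0,u_1,\dots$ of $\ell^2$, let
\[
f(y)=\sum_{j\ge0}4^{-j}v_j(y)u_j.
\]
The $v_j$ have finite support and modulus at most one. So $f(y)\to0$, and the subspace $\Span\{u_0,\dots,u_{k-1}\}$ shows that $d_k^{(\infty)}(f)\le\sqrt{16/15}\cdot4^{-k}$. This width is positive because $f$ takes $k+1$ linearly independent values.

Given $y_1,\dots,y_k$, choose a reduced function $w=\sum_{j\le l}c_jv_j$ of degree $l\le k$ that vanishes at these points. The vector $z=\sum_{j\le l}4^jc_ju_j$ satisfies $\langle f(y),z\rangle=w(y)$, and Lemma~\ref{lem:shifted} gives $\|z\|^2\le\sum_{j\le l}16^j4^{l-j}\le\frac43\cdot16^l$. By~\eqref{eq:dual} and the same lemma, the error of the samples is at least
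\[
\frac{\|w\|_\infty}{\|z\|}\ge\sqrt{\tfrac3{32}}\;4^{-l}\sqrt{l+2}\ge\sqrt{\tfrac3{32}}\;4^{-k}\sqrt{k+2}.
\]
The theorem follows because $\frac3{32}\cdot\frac{15}{16}>\frac1{16}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $0<\gamma<1$. For $k<n$ choose $\mathcal U_k$ of dimension at most $k$ with $D_k:=E_p(\mathcal U_k)\le d_k^{(p)}(f)/\gamma$, and define
\[
\phi(x)=\Big(\sum_{k=0}^{n-1}\dist(x,\mathcal U_k)^2/D_k^2\Big)^{1/2}.
\]
This is a norm, and $\phi(x)\ge\|x\|/D_0$ because $\mathcal U_0=\{0\}$. Since $p\ge2$, the triangle inequality in $L^{p/2}(\Omega)$ gives $\|\phi\circ f\|_{L^p(\Omega)}\le\sqrt n$.

We run the weak greedy algorithm on the bounded set $K=\{f(y)/\phi(f(y))\colon f(y)\ne0\}$. That is, with $F_j=\Span\{x_1,\dots,x_j\}$, we successively choose $x_1,\dots,x_n\in K$ such that
\[
a_j:=\dist(x_j,F_{j-1})\ge\gamma\sup_{x\in K}\dist(x,F_{j-1}).
\]
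The space $F_{j-1}$ is spanned by samples, and $\dist(f(y),F_{j-1})\le\phi(f(y))\,a_j/\gamma$ for all $y$. Thus
\begin{equation}\label{eq:greedy}
0<\bar d_{j-1}^{(p)}(f)\le\sqrt n\,a_j/\gamma,\qquad j=1,\dots,n.
\end{equation}
Put $\beta_k^2=\sum_{i=1}^n\dist(x_i,\mathcal U_k)^2$. Then $\sum_k\beta_k^2/D_k^2=\sum_i\phi(x_i)^2=n$, so $\prod_k\beta_k\le\prod_kD_k$ by the inequality of arithmetic and geometric means. Together with~\eqref{eq:greedy} this yields
\begin{equation}\label{eq:reduction}
Q_n^{(p)}(f)\le\frac{\sqrt n}{\gamma^2}\Big(\frac{a_1\cdots a_n}{\beta_0\cdots\beta_{n-1}}\Big)^{1/n}.
\end{equation}

If $X$ is a Hilbert space, $a_1\cdots a_n$ is the product of the singular values $\sigma_1\ge\dots\ge\sigma_n$ of the map $c\mapsto\sum_ic_ix_i$. Projecting onto $\mathcal U_k$ shows that $\sigma_{k+1}\le\beta_k$. Letting $\gamma\to1$ in~\eqref{eq:reduction} proves the first case.

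In general, choose $\lambda_j\in X^*$ of norm one that vanishes on $F_{j-1}$ and has $\lambda_j(x_j)=a_j$. The matrix $B$ with columns $b_j=(\lambda_j(x_i))_{i=1}^n$ is triangular, with determinant $a_1\cdots a_n$. Its entries satisfy $|\lambda_j(x_i)|\le\dist(x_i,F_{j-1})\le a_j/\gamma$. So the first hypothesis of Lemma~\ref{lem:volume} holds with $L=\log(\sqrt n/\gamma)$.

For the second hypothesis, fix $k$ and let $z_i\in\mathcal U_k$ be a best approximation of $x_i$. The space $W_k=\{(\lambda(z_i))_{i=1}^n\colon\lambda\in X^*\}$ has dimension at most $k$, and
\[
\dist(b_j,W_k)^2\le\sum_i|\lambda_j(x_i-z_i)|^2\le\beta_k^2.
\]
We insert Lemma~\ref{lem:volume} into~\eqref{eq:reduction} and let $\gamma\to1$. This gives $Q_n^{(p)}(f)\le\e\sqrt{n(2\log n+6)}$, and $\e\sqrt2<4$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}

We combine $T$ copies of the Walsh system of length $M=2^m$ on the set $\Omega=\{1,\dots,T\}\times\{0,\dots,M-1\}$, which has $n=TM$ points. A \emph{schedule} is a finite sequence of nonempty sets $C_1,C_2,\ldots\subseteq\{1,\dots,T\}$, called steps, in which each copy $c$ occurs exactly $M$ times. Let $j(b,c)$ be the number of occurrences of $c$ before step $b$.

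For each step $b$, let $X_b$ be a real normed space with a basis $(x_{b,c})_{c\in C_b}$. Let $X$ be the $\ell^2$-sum of the $X_b$. For $\theta>0$ put
\[
f_\theta(c,y)=\sum_{b\colon c\in C_b}\theta^b\,h_{j(b,c)}(y)\,x_{b,c}.
\]
The $n$ values of $f_\theta$ form a basis of $X$, so the losses are defined for all $k<n$.

\begin{lemma}\label{lem:schedule}
Let $k=|C_1|+\dots+|C_{b-1}|+i$ with $0\le i<|C_b|$, and let $a_c=2^{s(j(b,c))}$. Then
\[
\liminf_{\theta\to0}q_k^{(\infty)}(f_\theta)\ge\frac{d_i(\{a_cx_{b,c}\colon c\in C_b\})}{d_i(\{x_{b,c}\colon c\in C_b\})},
\]
where both widths are taken in $X_b$.
\end{lemma}

\begin{proof}
Subspaces of the form $X_1\oplus\dots\oplus X_{b-1}\oplus\mathcal U$ with $\mathcal U\subseteq X_b$ show that
\[
d_k^{(\infty)}(f_\theta)\le\theta^bd_i(\{x_{b,c}\colon c\in C_b\})+O(\theta^{b+1}).
\]
For the lower bound we may fix the $k$ sample points, since there are finitely many choices. Write $j_c=j(b,c)$, so that $\sum_cj_c=k-i$. Any scalar function $g$ on $\Omega$, with $g(c,\cdot)=\sum_jg_{c,j}h_j$, equals $\lambda\circ f_\theta$ for the functional defined by
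\[
\lambda(x_{b',c})=\theta^{-b'}g_{c,j(b',c)}.
\]

Suppose first that, for some $c$, a nonzero element of $H_{j_c-1}$ vanishes at all samples in copy $c$. Extend it by zero to $\Omega$. Its functional has norm $O(\theta^{1-b})$, so by~\eqref{eq:dual} the error divided by $\theta^b$ tends to infinity.

Otherwise every copy $c$ contains at least $j_c$ samples. The set $J$ of those $c\in C_b$ that contain more than $j_c$ samples then has at most $i$ elements. For each $c\in C_b\setminus J$, a reduced function $w_c$ of degree exactly $j_c$ vanishes at the samples in copy $c$. Let $\xi\in X_b^*$ have norm one and vanish on $F=\Span\{x_{b,c}\colon c\in J\}$. Put $g(c,\cdot)=\xi(x_{b,c})w_c$ for $c\in C_b\setminus J$, and $g(c,\cdot)=0$ for all other $c$.

The functional of $g$ equals $\theta^{-b}\xi$ on $X_b$, vanishes on the later spaces, and has norm $O(\theta^{1-b})$ on the earlier ones. By~\eqref{eq:dual} and Lemma~\ref{lem:walsh}, the error is at least
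\[
\theta^b(1-O(\theta))\max_{c\in C_b}a_c|\xi(x_{b,c})|.
\]
For a suitable $\xi$ the maximum equals $\max_c\dist(a_cx_{b,c},F)$. Since $\dim F\le i$, the claim follows.
\end{proof}

A \emph{single step}, with $|C_b|=1$ and $X_b=\R$, thus contributes the factor $a_c$. For $T=1$ all steps are single and $X$ is Euclidean. Since $\prod_{j<M}2^{s(j)}=M^{M/2}$, Lemma~\ref{lem:schedule} and Theorem~\ref{thm:upper} prove part~(i).

For part~(ii), splitting the $n$ points into $T$ copies costs a factor $\sqrt T$. The next lemma shows that a joint step of most copies gains a factor of order $T$, provided the $a_c$ are well separated.

\begin{lemma}\label{lem:joint}
Let $t$ be a power of two. Let $a_1,\dots,a_{2t}>0$ satisfy $a_c\ge2a_{c+1}$ for all $c<2t$, and $a_t\ge2^{2t+1}a_{t+1}$. Then $(\R^{2t},\|\cdot\|_\infty)$ has a basis $x_1,\dots,x_{2t}$ such that
\[
\prod_{i=0}^{2t-1}\frac{d_i(\{a_1x_1,\dots,a_{2t}x_{2t}\})}{d_i(\{x_1,\dots,x_{2t}\})}\ge\Big(\frac t8\Big)^{2t}a_1\cdots a_{2t}.
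\]
\end{lemma}

\begin{proof}
Let $\eta=2^{-t}$ and $P=\sum_{l<t}2^{-l}h_lh_l^{\mathsf T}$, with the Walsh vectors of length $t$. Then $P^{-1}=t^{-2}\sum_{l<t}2^lh_lh_l^{\mathsf T}$. Let the $x_c$ be the rows of the lower triangular matrix
\[
Y=\begin{bmatrix}\eta I&0\\P&\eta I\end{bmatrix},\qquad\text{with}\qquad Y^{-1}=\frac1\eta\begin{bmatrix}I&0\\-P/\eta&I\end{bmatrix}.
\]

Fix $0\le l<t$. The vectors $(h_j,0)$, $j<l$, show that $d_l(\{x_c\})\le2^{1-l}$. Modulo the last $t$ rows, the first $t$ rows of $Y$ equal those of $[0,\,-\eta^2P^{-1}]$. So the last $t$ rows and the vectors $(0,h_j)$, $j>l$, show that $d_{2t-1-l}(\{x_c\})\le\eta^2t^{-2}2^{l+1}$. The product of the denominators is therefore at most $(2\eta/t)^{2t}$.

For the numerators, let $\dim F\le i$ and $\rho=\max_c\dist(a_cx_c,F)$. Choose $\xi$ orthogonal to $F$, supported on the first $i+1$ coordinates, with $\|\xi\|_1=1$. Then $|(Y\xi)_c|\le\rho/a_c$. By triangularity, $\xi$ is recovered from the first $i+1$ entries of $Y\xi$ by the leading $(i+1)\times(i+1)$ block of $Y^{-1}$. Column $c$ of this block has $\ell^1$-norm $1/\eta$, unless $c\le t\le i$, when the norm is at most $(1+2t2^t)/\eta\le2^{2t+1}/\eta$. The assumptions give
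\[
\sum_{c\le i+1}\frac1{a_c}\le\frac2{a_{i+1}}\qquad\text{and, if $t\le i$,}\qquad 2^{2t+1}\sum_{c\le t}\frac1{a_c}\le\frac2{a_{t+1}}\le\frac2{a_{i+1}}.
\]
Hence $1\le4\rho/(\eta a_{i+1})$. The $i$th numerator is thus at least $\eta a_{i+1}/4$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}\,{\upshape(ii)}]
Let $1/\varepsilon\ge8$ and $t\ge1/\varepsilon$ be powers of two. Put $T=2(1+\varepsilon)t\le3t$ and $m=\Lambda t^2$, where the integer $\Lambda$ will depend only on $\varepsilon$. Choose independent uniform offsets $o_1,\dots,o_T\in\{0,\dots,\varepsilon M-1\}$.

For $0\le j<(1-\varepsilon)M$ consider the $T$ digit sums $s(j+o_c)$. Each takes any given value with probability at most
\[
\binom m{\lfloor m/2\rfloor}\frac1{\varepsilon M}\le\frac1{\varepsilon t\sqrt\Lambda}.
\]
Call $j$ \emph{good} if at most $\varepsilon t$ pairs of these digit sums are equal and at most $(\varepsilon t)^2/2$ pairs differ by at most $2t$. By Markov's inequality, $j$ fails to be good with probability at most $50/(\varepsilon^3\sqrt\Lambda)$. We take $\Lambda$ so large that this is at most $\varepsilon$, and fix offsets for which at least $(1-\varepsilon)^2M$ indices are good.

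For a good $j$ there are at least $2t+\varepsilon t$ distinct digit sums. Select one copy for each of the $t$ largest and each of the $t$ smallest distinct values. The gap between these two groups exceeds $2t$, since otherwise at least $\binom{\varepsilon t+2}2$ pairs would differ by at most $2t$. So the numbers $2^{s(j+o_c)}$ of the selected copies, in decreasing order, satisfy the assumptions of Lemma~\ref{lem:joint}.

The schedule starts with $o_c$ single steps for each copy $c$. Then, for $j=0,1,\dots,(1-\varepsilon)M-1$ in turn, every copy takes part in one step. If $j$ is good, the $2t$ selected copies share one step, with the space and basis from Lemma~\ref{lem:joint}. All other steps are single, including those needed to complete the schedule.

The joint steps account for at least $2t(1-\varepsilon)^2M\ge(1-3\varepsilon)n$ indices $k$. Lemmas~\ref{lem:schedule} and~\ref{lem:joint} therefore give
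\[
\liminf_{\theta\to0}Q_n^{(\infty)}(f_\theta)\ge\sqrt M\,\Big(\frac t8\Big)^{1-3\varepsilon}\ge\frac{\sqrt n\;t^{1/2-3\varepsilon}}{8\sqrt3}.
\]
Since $\log n\le(\Lambda+1)t^2$, the right-hand side is at least $c_\varepsilon\sqrt n(\log n)^{1/4-3\varepsilon/2}$. It remains to choose $\varepsilon$ with $1/4-3\varepsilon/2>\vartheta$, then any sufficiently large $t$, and finally a sufficiently small $\theta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:complex}}

We now stagger three copies and work in $\ell^2(\N;\C)$. For a triple of positive numbers with elementary symmetric polynomials $e_1,e_2,e_3$, let
\[
\Psi=(3e_3/e_2,\;2e_2/e_1,\;e_1).
\]
The map $\Psi$ is symmetric, homogeneous of degree one, and increasing in each variable. Define $R_0=\dots=R_3=1$ and
\[
(R_{3i+4},R_{3i+5},R_{3i+6})=\Psi(R_i,R_{i+1},R_{i+2}),\qquad i\ge0.
\]

To estimate these numbers, let $\kappa=6^{1/3}$ and consider the triple $\rho=(\kappa-1-x,\,x,\,1)$, for which $e_1=\kappa$. The difference $e_2-\kappa^2x/2$ is positive at $x=0$ and negative at $x=\kappa-1$. At a zero in between, $\rho\in(0,1]^3$ and $\Psi(\rho)=\kappa\rho$. Extend $(\rho_1,\rho_2,\rho_3)=\rho$ periodically. Since $\Psi(1,1,1)=(1,2,3)$, we have $R_k\ge1\ge\rho_k$ for all $k$. If $R_k\ge a\rho_k$ for all $k\ge m$, then $R_k\ge\kappa a\rho_k$ for all $k\ge3m+4$. So $R_k\ge\kappa^r\rho_k$ whenever $k+2\ge2\cdot3^r$. As $\kappa=3^{2\nu}$, there is $c_0>0$ with
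\begin{equation}\label{eq:growth}
R_k\ge c_0k^{2\nu}\qquad\text{for all }k.
\end{equation}

In this section let $S_r\delta_y=\delta_{3y+r}$ for $r=0,1,2$. With $\zeta=\e^{2\pi\mathrm i/3}$, consider the nested spaces
\[
Z_0=\{0\},\quad Z_1=\Span\{(1,1,1)\},\quad Z_2=\{x\colon x_0+\zeta x_1+\zeta^2x_2=0\},\quad Z_3=\C^3.
\]
Put $v_0=\delta_1$, $v_1=S_1v_0$, $v_2=S_2v_0$, and $v_3=S_2v_1$. For $i=0,1,\dots$ let
\[
z_i(x)=\sum_{r=0}^2x_rR_{i+r}^{-1/2}S_rv_{i+r},\qquad x\in\C^3,
\]
and choose orthonormal $v_{3i+4},v_{3i+5},v_{3i+6}$ such that the first $j$ of them span $z_i(Z_j)$ for $j=1,2,3$. By induction the $v_k$ are orthonormal, and
\[
V_{3i+3}=\Span\{v_0\}\oplus S_0V_{i-1}\oplus S_1V_i\oplus S_2V_{i+1}.
\]

\begin{lemma}\label{lem:ternary}
In this system, every reduced function $w$ of degree $k$ satisfies $\|w\|_2^2\ge R_k$.
\end{lemma}

\begin{proof}
This is clear for $k\le3$. Let $k=3i+3+j$ with $j\in\{1,2,3\}$. As in Lemma~\ref{lem:shifted}, $w=\sum_rS_rw_r$, where each $w_r$ is zero or a multiple of a reduced function of degree $i+r$. Put $x_r=R_{i+r}^{1/2}\langle w_r,v_{i+r}\rangle$. By induction, $\|w\|_2\ge\|x\|_2$. Since $w-z_i(x)\in V_{3i+3}$, we also have $x\in Z_j$ and $\dist(z_i(x),z_i(Z_{j-1}))=1$.

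No nonzero $x'\in Z_{j-1}$ is supported in $\supp x$. Otherwise $\sum_{r\in\supp x}(x_r'/x_r)S_rw_r$ would be a nonzero element of $V_{k-1}$ supported in $\supp w$. It follows that $x$ is a multiple of $\xi_j$, where, up to a common cyclic shift of the coordinates,
\[
\xi_1=(1,1,1),\qquad\xi_2=(\zeta,-1,0),\qquad\xi_3=(1,0,0).
\]

Let $D_l=\dist(z_i(\xi_l),z_i(Z_{l-1}))^2$, and let $e_1,e_2,e_3$ refer to $(R_i,R_{i+1},R_{i+2})$. Then $D_1=\sum_r1/R_{i+r}=e_2/e_3$, and the formula for the distance to a hyperplane gives $D_3=1/e_1$. Since $|\det[\xi_1,\xi_2,\xi_3]|=1$, the Gram determinant $D_1D_2D_3$ equals $1/e_3$, so $D_2=e_1/e_2$. Therefore $\|x\|_2^2=\|\xi_j\|_2^2/D_j=(4-j)/D_j=R_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complex}]
Let $\sigma_0=1$ and $\sigma_j=\sigma_{j-1}/\sqrt{2R_j}$, and define
\[
f(y)=\mu(\{y\})^{-1/2}\sum_{j\ge0}\sigma_jv_j(y)u_j.
\]
This is a Schmidt decomposition of $f$. Hence $d_k^{(2)}(f)^2=\sum_{j\ge k}\sigma_j^2$, which lies in $(0,2\sigma_k^2]$.

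Given $k\ge1$ sample points, let $w=\sum_{j\le k}c_jv_j$ be a reduced function of degree at most $k$ that vanishes at them. Either $c_k=0$ or Lemma~\ref{lem:ternary} applies, so $|c_k|^2\le\|w\|_2^2/R_k$. The functional $\lambda(x)=\sum_{j\le k}c_j\langle x,u_j\rangle/\sigma_j$ vanishes on the samples and satisfies $\|\lambda\circ f\|_{L^2(\Omega)}=\|w\|_2$. Moreover,
\[
\|\lambda\|^2\le\|w\|_2^2\Big(\frac1{\sigma_{k-1}^2}+\frac1{R_k\sigma_k^2}\Big)=\frac{3\|w\|_2^2}{2R_k\sigma_k^2}.
\]
By~\eqref{eq:dual} we obtain $q_k^{(2)}(f)^2\ge R_k/3$, and~\eqref{eq:growth} completes the proof.
\end{proof}

\end{document}
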